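# Optimal black-box reductions for online learning with partial information

Claude

*Autonomous unpublished manuscript*

## Abstract

Lykouris, Sridharan and Tardos showed that any full-information algorithm with regret $O(\sqrt{AL^\star}+A)$ can be run as a black box under graph-based feedback, with regret of order $(\alpha A)^{1/3}(L^\star)^{2/3}$. Here $L^\star$ is the loss of the best comparator and $\alpha$ is the independence number of the graph. We determine when the exponent can be lowered to $1/2$. The answer depends on whether the full-information guarantee extends to losses of both signs.

If it does, we give a polynomial-time reduction with regret $\widetilde O(\sqrt{\alpha AL^\star}+\alpha A)$, which is optimal up to logarithmic factors. The bound holds with high probability against adaptive adversaries, for directed time-varying graphs and arbitrary comparator classes. The reduction also covers semi-bandits.

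If the guarantee holds only for non-negative losses, every reduction that makes $e^{o(A)}$ calls has regret $\Omega((dA)^{1/3}T^{2/3})$ on some $d$-armed bandit instance. The earlier reduction is therefore optimal under its own assumption.

Conversely, every bandit algorithm with high-probability $\sqrt T$ regret yields a full-information algorithm with the signed guarantee. Up to factors polynomial in $d$ and logarithmic terms, the two tasks are computationally equivalent.

## 1 Introduction

Much of the work in designing an online learning algorithm goes into the comparator class, which may consist of paths, policies or slowly changing sequences of actions. This work is usually done with *full information*, where every loss is revealed after every round. In applications the learner often sees only the loss of its own action, and perhaps those of a few related actions. A *black-box reduction* carries the work over by turning any full-information algorithm into one for partial feedback.

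Such reductions have been lossy. The classical ones turn $\sqrt T$ regret into $T^{2/3}$ regret [AK04, DH06]. Lykouris, Sridharan and Tardos [LST18] obtained a reduction that preserves *small-loss* bounds, in which the horizon $T$ is replaced by the loss $L^\star$ of the best comparator. It works for undirected feedback graphs, semi-bandits and contextual bandits, and it holds with high probability. Its exponent is again $2/3$. Their square-root bounds, and the later ones we know of, analyze particular algorithms.

This paper asks whether that loss is inherent in the black-box approach. It is, as long as the algorithm is trusted only on non-negative losses. It disappears once the same small-loss inequality is assumed for signed losses, as holds for multiplicative weights.

### 1.1 Our contribution

**Our results.** Let $A\ge 1$ be the complexity term in the full-information guarantee. For exponential weights over $N$ comparators, $A=\ln N$.

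- In Section 3 we give a reduction from any full-information algorithm with a signed small-loss guarantee. For directed, time-varying graphs with self-loops, its regret is $\widetilde O(\sqrt{\alpha AL^\star}+\alpha A)$ with high probability. It uses $O(\log T)$ copies of the algorithm and polynomial additional time. No union bound over comparators is taken, so infinite classes need no further assumptions. A refined bound charges each round only for its own independence number, in the form proposed in [LST18, Section 6].
- In Section 4.1 we prove that, without the signed guarantee, no reduction with subexponentially many calls improves on $(dA)^{1/3}T^{2/3}$. This matches [LST18] in all three parameters. The losses in the construction are i.i.d. and the comparator is deterministic.
- In Section 4.2 we reduce in the other direction, from bandit learning to signed full-information learning.
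- In Section 5 we treat semi-bandits, contextual bandits and shifting comparators. In particular, we obtain an oracle-efficient $\widetilde O(\sqrt{L^\star})$ bound for fully adversarial contextual bandits with a small separator, where [SKS16] obtained $T^{2/3}$.

**Our techniques.** A loss observed with probability $W$ receives importance weight $1/W$. An algorithm that is allowed multiplicative error $\beta$ on losses of that size has additive error $A/(\beta W)$. A single copy must combine the smallest $\beta$ with the smallest $W$, and this produces the exponent $2/3$. We keep one copy for each dyadic scale of $W$ and take $\beta$ inversely proportional to $W$. All copies then have the same additive error.

The difficulty is that the recommendations of different copies do not fit together into a distribution. Moreover, the scales depend on the distribution we are trying to choose. We therefore never follow the recommendations. The learner makes a randomized *forecast* of the loss vector and acts as if it were correct. The copies receive the estimated errors of the forecast, which is why signed losses arise. If some comparator does much better than forecast, so do the copies. The forecast is chosen so that the learner then does equally well.

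For the lower bound, we hide a comparator that deviates from a safe arm in a $\rho$ fraction of the rounds. Statistically, about $A/\rho$ observations should expose it. We build an algorithm that meets the non-negative guarantee on every input, yet reveals nothing until about $A/\rho^2$ observations have been paid for.

### 1.2 Related work

Feedback graphs were introduced by Mannor and Shamir [MS11], and small-loss bounds for bandits go back to Allenberg et al. [AAGO06]. After [LST18], Allen-Zhu, Bubeck and Li [ABL18] obtained the square-root rate for contextual bandits with finitely many policies. Lee, Luo and Zhang [LLZ20] obtained it for directed graphs in terms of the clique partition number. Recently, Zhang, Zhang, Luo and Mineiro [ZZLM26] proved expected regret $\widetilde O(\sqrt{\alpha L^\star}+\alpha)$ for a fixed strongly observable graph, fixed arms and an oblivious adversary. For i.i.d. data, oracle-efficient small-loss contextual bandits were obtained in [OE26]. None of these results is a reduction from an arbitrary full-information algorithm.

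Small-loss bounds for signed losses are classical [CMS07, AHK12]. It is also well known that a full-information bound in terms of *local norms* gives $\sqrt T$ bandit regret (see [FK18]). That hypothesis asks one algorithm to handle all scales of losses at once, whereas ours concerns a single scale.

We borrow several ideas. Acting on a forecast by inverse gap weighting comes from [AL99, FR20], with small-loss and graph versions in [FK21] and [ZZV+23]. Those works assume a correct regression model, which we do not. Our forecasting step is an instance of forecast hedging [FH21], also studied under the name of expected variational inequalities [ZAT+25]. Online algorithms are used to test forecasts in multicalibration [GJRR24]. Our estimates use implicit exploration [KNVM14]. Deriving uniform tail bounds from a regret inequality is due to Rakhlin and Sridharan [RS17].

## 2 Model

### 2.1 Feedback model

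There are $d$ *elements* and $T\ge2$ rounds. In round $t$ the adversary chooses a context $x^t$ and a loss vector $\ell^t\in[0,1]^d$. It may use everything that happened earlier, including the learner's past coin flips.

The learner sees $x^t$. The context specifies a set of *actions* $\mathcal V^t\subseteq\{0,1\}^d$, each containing at most $m$ elements. It also specifies, for each action $v$, a set $N^t(v)$ of observed elements, which includes those of $v$. The learner draws $v^t\in\mathcal V^t$, pays $\langle v^t,\ell^t\rangle$, and observes $\ell^t_e$ for $e\in N^t(v^t)$.

With *graph-based feedback*, the actions are the single elements, called arms, and $m=1$. The set $N^t(i)$ consists of $i$ and its out-neighbors in a directed graph $G^t$. The learner is given an upper bound $\alpha_t$ on the independence number of $G^t$, computed with edge directions ignored. *Bandit feedback* is the case of no edges. With *semi-bandit feedback*, $\mathcal V^t$ is arbitrary and $N^t(v)$ is the set of elements of $v$.

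### 2.2 Regret

A *comparator* $f$ maps each context to a point in the convex hull of its actions. We write $f^t=f(x^t)$. The context may include the round number, so comparators may be sequences of actions. For a class $\mathcal F$, let

$$\mathrm{Reg}_\tau(f)=\sum_{t\le\tau}\langle v^t-f^t,\ell^t\rangle,\qquad \mathrm{Reg}=\sup_{f\in\mathcal F}\mathrm{Reg}_T(f),\qquad L^\star=\inf_{f\in\mathcal F}\sum_{t\le T}\langle f^t,\ell^t\rangle .$$

The notation $\widetilde O$ hides logarithms of $d$, $T$ and the inverse failure probability.

### 2.3 Full-information algorithms

A full-information algorithm $\mathcal A$ takes a parameter $\beta\in(0,1]$. In each round it sees $x^t$, outputs $p^t\in\operatorname{conv}\mathcal V^t$, and receives a vector $z^t$.

**Definition 2.1.** $\mathcal A$ has a *signed small-loss guarantee* with complexity $A(\cdot)\ge0$ if, for all $\beta$, all sequences of at most $T$ contexts and vectors $z^t\in[-1,1]^d$, and all $f\in\mathcal F$,

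$$\sum_t\langle p^t-f^t,z^t\rangle\le\beta\sum_t\langle p^t+f^t,|z^t|\rangle+\frac{A(f)}\beta. \tag{1}$$

The absolute value is taken coordinatewise. For non-negative $z^t$, inequality (1) is the approximate-regret assumption of [LST18], up to constants.

For example, take exponential weights over $\mathcal F$ with prior $\pi$ and rate $\beta/m$. It satisfies (1) with $A(f)=m\ln(1/\pi_f)$. This follows from the usual analysis, using $e^{-a}\le1-a+a^2$ for $a\ge-1$ and $\langle f^t,z\rangle^2\le m\langle f^t,|z|\rangle$.

## 3 The black-box reduction

The reduction uses the feedback structure only through a one-round problem. Given a forecast $y$ of the losses, we need a distribution whose forecast loss is nearly minimal, even after poorly observed elements are discounted.

**Definition 3.1.** An *exploration rule* for round $t$, with parameter $\eta$ and *price* $\chi_t\ge1$, maps each $y\in[0,1]^d$ to a distribution $w(y)$ on $\mathcal V^t$. Let $\bar w(y)\in[0,1]^d$ be its mean and $W_e(y)$ the probability that it observes $e$. We require, for all $v\in\mathcal V^t$,

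$$\langle\bar w(y),y\rangle\le(1+\eta\chi_t)\sum_e v_e\,y_e\,\frac{W_e(y)}{W_e(y)+\eta}+\frac1T. \tag{2}$$

We construct such rules for graphs in Lemma 3.6 and for semi-bandits in Lemma 5.1.

---

**Algorithm 1.** The inputs are $\mathcal A$, $T$, $\eta$ and the exploration rules. Let $\gamma=\eta/2$ and $J=\lceil\log_2(4/\eta)\rceil$. For $j=0,\dots,J-1$ let

$$\beta_j=\frac{2^{-j}}{48},\qquad\lambda_j=\frac{1-\beta_j}{1+\beta_j},\qquad s_j=\frac{2}{2^j\gamma},$$

and start copy $j$ of $\mathcal A$ with parameter $\beta_j$. In round $t$:

1. Show $x^t$ to each copy $j$ and obtain its output $p^t_j$.
2. For a forecast $y$, say that element $e$ has *level* $j$ if $2^j\gamma\le W_e(y)+\gamma<2^{j+1}\gamma$. Define
$$a_{j,e}(y)=\frac{(1+\eta\chi_t)\,\mathbf 1\{e\text{ has level }j\}}{s_j\,(W_e(y)+\gamma)},\qquad u_e(y)=\sum_j s_j\lambda_j^5\,p^t_{j,e}\,a_{j,e}(y)W_e(y).$$
3. Let $M=4d^2T^2$ and $y^{(1)}=0$. Obtain $y^{(r+1)}$ by clipping
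$$y^{(r)}+\frac{\bar w(y^{(r)})-u(y^{(r)})}{4dT}$$
to $[0,1]^d$. Write $\mathbb E_y$ for the average over $y^{(1)},\dots,y^{(M)}$.
4. Draw $y^t$ uniformly from this list and play $v^t\sim w(y^t)$.
5. Give copy $j$ the vector $h^t_j-\lambda_j^2g^t_j$, where
$$h^t_{j,e}=a_{j,e}(y^t)\,\ell^t_e\,\mathbf 1\{e\in N^t(v^t)\},\qquad g^t_{j,e}=\mathbb E_y\big[a_{j,e}(y)W_e(y)\,y_e\big].$$

---

We assume throughout that $\eta\chi_t\le1$. For each forecast, every element has exactly one level. Also $a_{j,e}\in[0,1]$ and $u_e\in[0,2]$, so the copies receive vectors in $[-1,1]^d$. A round costs one step of each copy and $M$ calls to the exploration rule.

Step 3 has the following purpose.

**Lemma 3.2.** In every round and for every $\ell\in[0,1]^d$, we have $\mathbb E_y\langle\bar w(y)-u(y),\ell-y\rangle\le1/T$.

*Proof.* Let $D_r=\bar w(y^{(r)})-u(y^{(r)})$ and $\zeta=1/(4dT)$. Then $\|D_r\|_2^2\le4d$. Clipping does not increase the distance to $\ell$, so

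$$\|y^{(r+1)}-\ell\|_2^2\le\|y^{(r)}-\ell\|_2^2-2\zeta\langle D_r,\ell-y^{(r)}\rangle+4d\zeta^2 .$$

Summing gives $\sum_{r\le M}\langle D_r,\ell-y^{(r)}\rangle\le d/(2\zeta)+2d\zeta M=M/T$. ∎

**The high-probability bound.** We can now state the main theorem.

**Theorem 3.3.** Let $\mathcal A$ have a signed small-loss guarantee. Suppose round $t$ has an exploration rule of price $\chi_t\le1/\eta$. For $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $f\in\mathcal F$ and all $\tau\le T$,

$$\mathrm{Reg}_\tau(f)\le2\eta\sum_{t\le\tau}\chi_t\langle f^t,\ell^t\rangle+\frac{600J}{\eta}\Big(A(f)+m\ln\frac{3J}\delta\Big).$$

The proof uses a standard concentration inequality, proved in Appendix A.1.

**Lemma 3.4.** Let $X_t\in[0,m]$ be adapted random variables with conditional means $\bar X_t$. Let $\beta\in(0,1)$ and $\lambda=(1-\beta)/(1+\beta)$. Each of the following holds for all $\tau$ with probability at least $1-\delta'$:

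$$\sum_{t\le\tau}(\lambda X_t-\bar X_t)\le\frac{m\ln(1/\delta')}\beta,\qquad\sum_{t\le\tau}(\lambda\bar X_t-X_t)\le\frac{m\ln(1/\delta')}\beta .$$

The next lemma describes what one copy achieves. Let $\bar h^t_j$ be the mean of $h^t_j$ over the draws in step 4, so that $\bar h^t_{j,e}=\mathbb E_y[a_{j,e}(y)W_e(y)]\,\ell^t_e$. Put $\delta'=\delta/(3J)$ and $B=A(f)+m\ln(1/\delta')$.

**Lemma 3.5.** For each $j$, with probability at least $1-2\delta'$, for all $f$ and $\tau$,

$$\sum_{t\le\tau}\langle f^t,\lambda_j^6g^t_j-\bar h^t_j\rangle\le\lambda_j^5\sum_{t\le\tau}\langle p^t_j,g^t_j-\bar h^t_j\rangle+\frac{2B}{\beta_j}.$$

*Proof.* We drop the index $j$. Suppose a copy of $\mathcal A$ with outputs $q^t$ receives $z^t=z_+^t-z_-^t$, where $z^t_\pm\in[0,1]^d$. Insert $|z^t|\le z^t_++z^t_-$ in (1) and divide by $1+\beta$. This gives

$$\sum_t\langle f^t,\lambda z_-^t-z_+^t\rangle\le\sum_t\langle q^t,z_-^t-\lambda z_+^t\rangle+\frac{A(f)}\beta. \tag{3}$$

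Apply (3) to the actual copy, with $z_+^t=h^t$ and $z_-^t=\lambda^2g^t$. Then apply the second inequality of Lemma 3.4 to $X_t=\langle p^t,h^t\rangle$. We get

$$\sum_t\langle f^t,\lambda^3g^t-h^t\rangle\le\lambda\sum_t\langle p^t,\lambda g^t-h^t\rangle+\frac{A(f)}\beta\le\lambda^2\sum_t\langle p^t,g^t-\bar h^t\rangle+\frac B\beta. \tag{4}$$

Next consider an imaginary copy that sees the same contexts and receives $z_+^t=\bar h^t$ and $z_-^t=\lambda^2h^t$. The learner cannot run this copy, but (3) holds for it. Its output $q^t$ is determined before the draws of round $t$. The first inequality of Lemma 3.4, with $X_t=\langle q^t,h^t\rangle$, gives

$$\sum_t\langle f^t,\lambda^3h^t-\bar h^t\rangle\le\lambda\sum_t\langle q^t,\lambda h^t-\bar h^t\rangle+\frac{A(f)}\beta\le\frac B\beta. \tag{5}$$

Neither of the two concentration events depends on $f$. Multiply (4) by $\lambda^3$ and add (5). ∎

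*Proof of Theorem 3.3.* We multiply the inequality of Lemma 3.5 by $s_j$ and sum over $j$.

The additive terms sum to $384JB/\eta$. By the definition of $u$, the remaining terms on the right sum to $\sum_t\mathbb E_y\langle u(y),y-\ell^t\rangle$.

For the left side, suppose $e$ has level $j$ under forecast $y$. Then $2^{-j}<2\gamma/(W_e+\gamma)$, and so

$$\lambda_j^6\ge1-12\beta_j=1-\frac{2^{-j}}4\ge1-\frac\gamma{W_e+2\gamma}=\frac{W_e+\gamma}{W_e+\eta}.$$

Also $s_ja_{j,e}W_e=(1+\eta\chi_t)W_e/(W_e+\gamma)$. Hence

$$\sum_js_j\big(\lambda_j^6g^t_{j,e}-\bar h^t_{j,e}\big)\ge(1+\eta\chi_t)\Big(\mathbb E_y\Big[y_e\frac{W_e(y)}{W_e(y)+\eta}\Big]-\ell^t_e\Big).$$

Inequality (2) is linear in $v$, so it holds for $f^t$. Round $t$ therefore contributes at least

$$\mathbb E_y\langle\bar w(y),y\rangle-\frac1T-(1+\eta\chi_t)\langle f^t,\ell^t\rangle$$

to the left side. Rearranging,

$$\sum_t\mathbb E_y\langle\bar w(y),\ell^t\rangle\le\sum_t(1+\eta\chi_t)\langle f^t,\ell^t\rangle+\sum_t\mathbb E_y\langle\bar w(y)-u(y),\ell^t-y\rangle+1+\frac{384JB}\eta .$$

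By Lemma 3.2, the second sum on the right is at most $1$.

The terms on the left are the conditional means of the learner's losses. Apply the first inequality of Lemma 3.4 to these losses with $\beta=\eta/8$, for which $1/\lambda\le1+\eta/3$. We obtain

$$\sum_t\langle v^t,\ell^t\rangle\le\Big(1+\frac\eta3\Big)\Big(\sum_t(1+\eta\chi_t)\langle f^t,\ell^t\rangle+2+\frac{(384J+8)B}\eta\Big).$$

Since $1\le\chi_t\le1/\eta$, we have $(1+\eta/3)(1+\eta\chi_t)\le1+2\eta\chi_t$. Since $B\ge1$, the additive term is at most $600JB/\eta$. The failure probability is at most $(2J+1)\delta'\le\delta$. ∎

**Remark.** The algorithm $\mathcal A$ may be randomized. Suppose that, with probability $1-\delta_0$, inequality (1) holds for all comparators and prefixes against any adversary that sees $p^t$ before choosing $z^t$. Then the same proof applies, with failure probability $\delta+2J\delta_0$.

**Exploring a feedback graph.** It remains to supply the exploration rules.

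**Lemma 3.6.** Let $G$ have independence number at most $\alpha$. Put $\chi=3\alpha$ if $G$ is undirected, and $\chi=12\alpha\lceil2\log_2T\rceil$ if it is directed. For every $\eta\in[1/T,1/\chi]$ there is a polynomial-time exploration rule of price $\chi$.

*Proof.* The first step applies to any set of actions. Let $v^\star$ minimize $\langle v,y\rangle$, with value $\mu$. If $\mu\le1/T$, playing $v^\star$ satisfies (2). Otherwise put

$$\theta=\eta\chi/3\le1/3,\qquad\Delta_v=\langle v,y\rangle/\mu-1+\theta\ge\theta .$$

It suffices to find weights $w_v\ge0$ such that, with $W_e=\sum_{v:\,e\in N(v)}w_v$,

$$\text{(a)}\quad\sum_ev_ey_e\frac{W_e}{W_e+\eta}\ge(1-\theta)\mu\ \text{ for all }v,\qquad\qquad\text{(b)}\quad\sum_vw_v\Delta_v\le\theta .$$

Indeed, (b) shows that the total weight is at most $1$. Placing the remainder on $v^\star$ preserves (a) and gives $\langle\bar w,y\rangle\le(1+\theta)\mu$. Then (2) follows from $(1+\theta)/(1-\theta)\le1+3\theta$.

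For graphs, (a) holds whenever $W_i\ge\eta/\Delta_i$ for all arms $i$, because then

$$y_i\frac{W_i}{W_i+\eta}\ge\mu\,\frac{1-\theta+\Delta_i}{1+\Delta_i}\ge(1-\theta)\mu .$$

*Undirected graphs.* Scan the arms in increasing order of $\Delta_i$ and greedily select an independent set. Give each selected arm $i$ weight $\eta/\Delta_i$. Every arm is observed by a selected arm whose value of $\Delta$ is no larger, which gives (a). The sum in (b) is at most $\alpha\eta=\theta$.

*Directed graphs.* Let $U$ be a non-empty set of arms. By the Motzkin–Straus theorem [MS65], two independent draws from any distribution $\nu$ on $U$ are equal or adjacent with probability at least $1/\alpha$. Hence some $i\in U$ has $\nu(N(i))\ge1/(2\alpha)$. By linear programming duality, there are weights on $U$, of total at most $2\alpha$, under which every arm of $U$ is observed with weight at least $1$.

All the $\Delta_i$ lie in $[\eta,T)$. So the arms fall into at most $\lceil2\log_2T\rceil$ layers $U_r=\{i:2^r\eta\le\Delta_i<2^{r+1}\eta\}$. On $U_r$ use the weights above, multiplied by $2^{-r}$. Then $W_i\ge2^{-r}\ge\eta/\Delta_i$ for $i\in U_r$. Each layer contributes at most $4\alpha\eta$ to (b), for a total of at most $\theta$. ∎

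For graphs, Theorem 3.3 thus gives

$$\mathrm{Reg}_T(f)=\widetilde O\Big(\eta\sum_t\alpha_t\langle f^t,\ell^t\rangle+\frac{A(f)+1}\eta\Big)$$

for every admissible $\eta$. Each independence number is weighted by the comparator's loss in the same round.

**The guarantee without knowing $L^\star$.** We tune $\eta$ by doubling on the learner's own loss, as in [ACG02, LST18]. The details are in Appendix A.2.

**Theorem 3.7.** Let $\mathcal A$ have a signed small-loss guarantee with $A(f)\le A$, where $A\ge1$. Suppose every round has an exploration rule of price $\chi$ for each $\eta\in[1/T,1/\chi]$. Let $B=A+m\ln(\log_2(4T)/\delta)$. Then Algorithm 1 with restarts has, with probability at least $1-\delta$,

$$\mathrm{Reg}=O\Big(\sqrt{\chi BL^\star\log T}+\chi B\log T\Big).$$

In particular, for directed time-varying graphs with $\alpha_t\le\alpha$, the regret is $\widetilde O(\sqrt{\alpha AL^\star}+\alpha A)$.

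For bandit feedback with $N\ge d^2$ policies, we have $A=\ln N$, and the minimax regret is $\Omega(\sqrt{dAT})$ when $T\ge dA$ [CIM25]. Since $L^\star\le T$, only the logarithmic factors in the leading term can be improved.

## 4 The role of signed losses

We now show that the signed guarantee cannot be replaced by the non-negative one, and that it is implied by square-root bandit regret. Both results concern bandit feedback.

### 4.1 The exponent 2/3 is optimal for non-negative losses

Say that $\mathcal A$ has a *non-negative guarantee* with complexity $A$ if

$$(1-\beta)\sum_t\langle p^t,z^t\rangle\le\sum_t\langle f^t,z^t\rangle+\frac A\beta \tag{6}$$

for all $\beta\in(0,1]$, all $f\in\mathcal F$, and all finite sequences of contexts and vectors $z^t\in[0,1]^d$.

A *$Q$-call reduction* is a randomized bandit learner that knows $d$, $T$ and $A$, and learns about $\mathcal F$ only through at most $Q$ calls to $\mathcal A$. A call does one of three things:

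- it starts a copy with any parameter;
- it reads the output of any stored state on any context;
- it extends any stored state by one context and one vector in $[0,1]^d$.

The reduction may therefore clone and rewind copies, repeat contexts, and ask about future contexts. Its other computation is unrestricted.

**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $Q\ge1$, $A\ge300+8\ln(dQ)$ and $T\ge dA$. For every $Q$-call reduction there are a class $\mathcal F$ of deterministic comparators, a deterministic algorithm satisfying (6), and a fixed sequence of contexts and losses, such that

$$\mathbb E[\mathrm{Reg}]\ge c\,(dA)^{1/3}T^{2/3}.$$

The reduction of [LST18] makes $O(T)$ calls and attains this order.

*Proof.* We draw the instance at random and bound the average regret.

**The instance.** The arms are $0,1,\dots,k$, where $k=d-1$. The context of round $t$ is $t$. Set

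$$\rho=\Big(\frac{kA}{288\,T}\Big)^{1/3},\qquad n_1=\frac A{144\rho^2},\qquad n_0=\Big\lfloor\frac{\rho T}2\Big\rfloor .$$

Then $\rho<0.152$, $\rho T\ge A/7$, and $n_0\le\rho T/2=kn_1/4$.

Arm $0$ always has loss $1/2$. Independently for each $t$ and each $i\ge1$, draw a pair $(\ell^t_i,b_i(t))$ as follows. The loss is $1$ with probability $3/4$ and $0$ otherwise. If the loss is $1$, the bit $b_i(t)$ is $0$. If the loss is $0$, the bit is $1$ with probability $4\rho$. Thus each bit has mean $\rho$.

The comparator $f_i$ plays arm $i$ on context $x$ if $b_i(x)=1$, and arm $0$ otherwise. Draw $i^\star$ uniformly from $\{1,\dots,k\}$, and let $f=f_{i^\star}$ and $\mathcal F=\{f\}$.

**An algorithm that knows nothing about $f$.** Given $\beta$, put $\kappa=\beta/4$. For an input history, let $Z_i(x)$ be the total loss given to arm $i$ on context $x$. Let $L(\cdot)$ denote total loss on that history. Define

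$$\Phi_i=\sum_{x}\ \min_{u\in[0,1]}\Big\{(1-u)Z_0(x)+uZ_i(x)+\frac{(u-\rho)^2}{2\kappa}\Big\}.$$

The minimizer for context $x$ is $\rho+\kappa(Z_0(x)-Z_i(x))$, clipped to $[0,1]$. Suppose one more round with vector $z$ moves it from $u$ to $u'$. Then $|u'-u|\le\kappa$, and $\Phi_i$ increases by at least

$$(1-u')z_0+u'z_i\ge(1-u-\kappa)_+\,z_0+(u-\kappa)_+\,z_i .$$

Let $\mathcal D_i$ play arms $0$ and $i$ in proportion to these two coefficients. Their sum is at least $1-2\kappa$, so $(1-2\kappa)L(\mathcal D_i)\le\Phi_i$.

Let $\mathcal D$ be exponential weights with rate $2\kappa$ over $\mathcal D_1,\dots,\mathcal D_k$. The standard bound is $(1-2\kappa)L(\mathcal D)\le L(\mathcal D_i)+\ln k/(2\kappa)$. Hence, for every $i$,

$$(1-\beta)L(\mathcal D)\le\Phi_i+\frac{2\ln k}\beta. \tag{7}$$

**The black box.** The algorithm $\mathcal A$ follows $\mathcal D$ until its history first satisfies

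$$\Phi_{i^\star}-L(f)>\frac A{2\beta}. \tag{8}$$

From then on it follows $f$.

Before (8) occurs, (7) bounds $(1-\beta)L(\mathcal A)-L(f)$ by $(A/2+2\ln k)/\beta$. The round that causes (8) adds at most $1$, and later rounds do not increase this quantity. Since $1+2\ln k\le A/2$, the algorithm satisfies (6) on every input.

**The switch is rarely triggered.** Define the *null run* to be the run of the reduction, with the same coins and losses, in which $\mathcal A$ is replaced by $\mathcal D$. It is independent of $i^\star$. It agrees with the real run until some call creates a history satisfying (8).

Fix $i^\star=i$. Condition on the null run up to a call at which arm $i$ has been played at most $n_1$ times. The history created by this call is then fixed. The bits $b_i(x)$ are conditionally independent. Their means $\bar b(x)$ equal $\rho$, except on at most $n_1$ contexts, where they equal $0$ or $4\rho$. Thus $\sum_x(\bar b(x)-\rho)^2\le9\rho^2n_1$.

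The Gibbs variational formula gives

$$-\ln\mathbb E\,e^{-2\kappa L(f_i)}=\sum_x\min_{u\in[0,1]}\Big\{2\kappa\big((1-u)Z_0(x)+uZ_i(x)\big)+\mathrm{KL}\big(u\,\|\,\bar b(x)\big)\Big\}.$$

By Pinsker's inequality, $\mathrm{KL}(u\|\bar b)\ge2(u-\bar b)^2\ge(u-\rho)^2-2(\bar b-\rho)^2$. Therefore

$$\mathbb E\,e^{2\kappa(\Phi_i-L(f_i))}\le e^{18\rho^2n_1}=e^{A/8}.$$

Since $2\kappa\cdot A/(2\beta)=A/4$, Markov's inequality shows that the call triggers (8) with probability at most $e^{-A/8}$.

Call a play of an arm other than $0$ a *probe*. Let $\tau$ be the round of the $n_0$-th probe in the null run, or $T$ if there are fewer probes. By round $\tau$, at most $k/4$ arms have been probed more than $n_1$ times. So the two runs agree through round $\tau$, except with probability at most $1/4+Qe^{-A/8}$.

**Counting mistakes.** Call a round a *mistake* if the learner's arm differs from that of $f$. Condition on $i^\star$, all the bits $b_{i^\star}(\cdot)$, and the past. In each round, the expected loss of every other arm exceeds that of $f$ by at least $1/4$. The expected regret of the real run is therefore at least a quarter of its expected number of mistakes.

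Let $H$ count the probes of the null run, up to round $\tau$, that agree with $f$. Each probe agrees with conditional probability at most $\rho$, so $\Pr[H>n_0/2]\le2\rho$.

Let $S$ count the rounds among all $T$ in which $f$ does not play arm $0$. By Chebyshev's inequality, $\Pr[S<n_0]\le4/(\rho T)$.

The null run makes at least $\min\{n_0,S\}-H$ mistakes by round $\tau$. Moreover,

$$\frac14+Qe^{-A/8}+2\rho+\frac4{\rho T}<\frac34 .$$

So with probability at least $1/4$, the real run makes at least $n_0/2$ mistakes. Its expected regret is at least $n_0/32=\Omega((dA)^{1/3}T^{2/3})$. Some fixed instance attains this average. ∎

**Remark.** A bound on the number of calls is necessary. Run $\mathcal A$ with $\beta=1/2$, predict its most likely arm, and feed it the zero-one loss only when the prediction differs from a deterministic comparator. By (6), this happens at most $8A$ times. As in [BPS09], guessing these rounds and arms gives $(dT+1)^{8A}$ experts that cover $\mathcal F$. Exponential weights over them has a signed guarantee with complexity $O(A\log(dT))$, so Theorem 3.7 applies.

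### 4.2 From bandit algorithms to signed guarantees

Consider a bandit learner with high-probability regret $\sqrt{Cn}$ over $n$ rounds. If it is restarted every $\lceil C/\epsilon^2\rceil$ rounds, its regret after $\tau$ rounds is $O(\epsilon\tau+C/\epsilon)$. We take this form as the hypothesis.

**Theorem 4.2.** Let $\mathcal F$ be finite. Suppose that for each $\epsilon\in(0,1]$ a $d$-armed bandit learner $\mathcal B(\epsilon)$ guarantees, with probability $1-\delta$, that $\mathrm{Reg}_\tau(f)\le\epsilon\tau+C/\epsilon$ for all $f\in\mathcal F$ and $\tau\le2T^2$. Then there is a randomized full-information algorithm that simulates $\mathrm{poly}(d,T,\log(1/\delta))$ steps of $\mathcal B$ and satisfies (1) with probability $1-O(\delta d\log T)$, where

$$A=O\Big(d^2\big(C\log T+\log(2|\mathcal F|/\delta)\big)\Big).$$

*Proof.* We treat each arm separately and then combine the results. Fix an arm $i$ and a parameter $\beta'\le1/16$. For $j=0,\dots,R$, where $R=\lceil\log_2T\rceil$, keep a copy of $\mathcal B(\beta'2^{-j})$.

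**Sessions.** A *session* on context $x$ with sign $\sigma\in\{-1,1\}$ has a budget of $1$ and begins with copy $R$. A step of copy $j$ spends

$$\omega=\min\{2^{-j},\ \text{remaining budget}\}.$$

In that step the copy sees $x$, arm $i$ has loss $(1+\sigma2^j\omega)/2$, and all other arms have loss $1/2$. As soon as copy $j$ plays $i$, we pass to copy $j-1$. The session ends when the budget is spent, which copy $0$ does in one step. Each copy takes at most $2T$ steps per session.

Let $X\in[0,1]$ be the budget spent in steps where $i$ is played. Within a session, no copy acts after seeing the loss of arm $i$. Hence the law of $X$ does not depend on $\sigma$.

Suppose copy $j$ takes $n_j$ steps in a session, and let $j^\star$ be the last copy used. Every step but the last spends a full $2^{-j}$, so $\sum_jn_j2^{-j}\le2$. If $j^\star<R$, then copy $j^\star+1$ played $i$ in a full step, so $X\ge2^{-j^\star-1}$. In either case,

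$$\sum_jn_j4^{-j}\le2\cdot2^{-j^\star}\le4X+2/T.$$

Multiply the regret bound of copy $j$ by $2^{1-j}$ and sum over $j$. Write $f_i(x)$ for the probability that $f$ gives to arm $i$. Over at most $T$ sessions,

$$\sum\sigma\,\big(X-f_i(x)\big)\le8\beta'\sum X+4\beta'+\frac{2(R+1)C}{\beta'}. \tag{9}$$

**One arm.** In round $t$, compute an estimate $q^t_i\in[0,1]$ of $\mathbb E X$ to within $1/T$, by running independent sessions from saved states. On receiving a number $r^t_i\in[-1,1]$, run a real session with probability $|r^t_i|$, using the sign of $r^t_i$ and fresh coins.

Split the sums of $X$ and of $f_i(x)$ in (9) according to the sign of the session. The terms of the four resulting sums have conditional means $(\pm r^t_i)_+\,\mathbb EX$ and $(\pm r^t_i)_+\,f^t_i$. Apply Lemma 3.4 with parameter $\beta'$ to each sum, taking a union bound over $f$. This gives

$$\sum_tr^t_i(q^t_i-f^t_i)\le O(\beta')\sum_t|r^t_i|(q^t_i+f^t_i)+O\Big(\frac{C\log T+\log(2|\mathcal F|/\delta)}{\beta'}\Big). \tag{10}$$

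**All arms.** Output $p^t=q^t/\|q^t\|_1$, or any distribution if $q^t=0$. On receiving $z^t$, set $r^t_i=(z^t_i-\langle p^t,z^t\rangle)/2$. Then $\langle q^t,r^t\rangle=0$. So the left sides of (10) sum over $i$ to $\frac12\sum_t\langle p^t-f^t,z^t\rangle$. Since $\|q^t\|_1\le d$,

$$\langle q^t+f^t,|r^t|\rangle\le(d+1)\langle p^t+f^t,|z^t|\rangle .$$

Taking $\beta'$ to be a small constant multiple of $\beta/d$ proves (1). ∎

## 5 Applications to semi-bandits, policies and shifting comparators

### 5.1 Combinatorial semi-bandits

Here the set of actions may be exponentially large. We access it through an oracle that minimizes a non-negative linear function, such as a shortest-path routine. The greedy procedure below is modeled on the coordinate descent of [AHK+14].

**Lemma 5.1.** Let $\chi=9d\ln(eT)$ and $\eta\in[1/T,1/\chi]$. Semi-bandit feedback admits an exploration rule of price $\chi$ that makes $O(T^2)$ oracle calls.

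*Proof.* We establish conditions (a) and (b) from the proof of Lemma 3.6, with $\mu>1/T$ and $\theta=3\eta d\ln(eT)$. Start from zero weights and let $\zeta=\eta/T$. While some action $v$ violates (a), add $\zeta$ to $w_v$. One oracle call finds such an action or shows that there is none.

A violating action satisfies

$$\mu\Delta_v=\langle v,y\rangle-(1-\theta)\mu<\sum_{e\in v}\frac{\eta\,y_e}{W_e+\eta}.$$

Each term on the right is at most $1\le\eta\mu/\zeta$. It is also at most $\eta\mu/W_e$, because the violation implies $y_eW_e/(W_e+\eta)<\mu$.

Write $W_e=\zeta n_e$, where $n_e$ counts the earlier steps whose action contained $e$. Then $\zeta\Delta_v\le\eta\sum_{e\in v}1/\max\{1,n_e\}$. Summing over the first $n\le2T^2$ steps gives

$$n\zeta\theta\le\sum_vw_v\Delta_v\le\eta d\,(2+\ln n)\le\theta .$$

So the procedure stops within $1/\zeta\le T^2$ steps, and then both (a) and (b) hold. ∎

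**Corollary 5.2.** Any full-information algorithm with a signed guarantee of complexity $A$ gives semi-bandit regret $\widetilde O\big(\sqrt{d(A+m)L^\star}+d(A+m)\big)$ with high probability.

The corollary allows comparators and action sets that depend on the context. For fixed actions, a specialized algorithm achieves $\widetilde O(\sqrt{dL^\star})$ in expectation [WL18], so we do not claim an optimal dependence on $m$.

### 5.2 Contextual bandits

Let $\mathcal F$ be a class of deterministic policies over $d$ arms. We access it through an oracle that returns the best policy on a given list of contexts and loss vectors. A *separator* is a set of contexts such that any two policies differ on at least one of them [SKS16].

**Theorem 5.3.** Suppose a separator $\mathcal S$ of size $s$ is given. There is a learner that uses polynomial time and polynomially many oracle calls, and has regret $\widetilde O(s\sqrt{\alpha L^\star}+s^2\alpha)$ with high probability. Contexts, losses and feedback graphs with $\alpha_t\le\alpha$ may all be chosen adaptively. For bandit feedback, $\alpha=d$.

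*Proof.* We verify (1) for the perturbed leader of [SKS16], using a stability argument from [NRW19] (see also [WHMA22]).

Draw independent Laplace variables $\xi(x,i)$ of scale $4s/\beta$, for $x\in\mathcal S$ and all arms $i$. Let $P^t$ be the law of the policy minimizing

$$\sum_{x\in\mathcal S}\xi(x,f(x))+\sum_{t'<t}z^{t'}_{f(x^{t'})}.$$

Ties have probability zero. Let $p^t$ and $\tilde p^t$ be the laws of the arm chosen on $x^t$ by policies drawn from $P^t$ and $P^{t+1}$ respectively.

Subtracting $2$ from the $s$ variables $\xi(x,f(x))$ improves $f$ by at least $2$ relative to every other policy. One round changes such differences by at most $2$. The shift changes the density of $\xi$ by a factor of at most $e^{\beta/2}$. Hence $P^t(f)$ and $P^{t+1}(f)$ are within a factor $e^{\beta/2}\le1+\beta$ of each other, and

$$\langle p^t-\tilde p^t,z^t\rangle\le\beta\langle p^t,|z^t|\rangle .$$

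The be-the-leader inequality [KV05] gives

$$\sum_t\langle\tilde p^t-f^t,z^t\rangle\le2\sum_{x\in\mathcal S}\mathbb E\max_i|\xi(x,i)|\le\frac{8s^2\ln(ed)}\beta .$$

So (1) holds on every sequence, with $A=8s^2\ln(ed)$.

Polynomially many oracle calls estimate every $p^t$ to within $1/T$ in the $1$-norm, with high probability. This increases $A$ by at most $2$. Now apply Theorem 3.7 and the remark after Theorem 3.3. ∎

### 5.3 Shifting comparators

Let $K(f)$ be the number of switches in a sequence of arms $f$. Fixed Share [HW98] implements exponential weights over such sequences with a Markov prior. It therefore satisfies (1) with $A(f)=O((K(f)+1)\log(dT))$. Take $\eta=\epsilon/(2\chi)$ in Theorem 3.3, with $\chi$ as in Lemma 3.6. (If this $\eta$ is below $1/T$, the next bound is trivial.)

**Corollary 5.4.** Let $\epsilon\in(0,1)$, and let the feedback graphs be directed and time-varying with $\alpha_t\le\alpha$. With high probability, for all sequences $f$ simultaneously,

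$$(1-\epsilon)\sum_t\langle v^t,\ell^t\rangle-\sum_t\langle f^t,\ell^t\rangle=\widetilde O\Big(\frac{\alpha\,(K(f)+1)}\epsilon\Big).$$

In [LST18], the dependence $1/\epsilon$ was obtained for bandit feedback by a specific algorithm, while the black-box bound had $1/\epsilon^2$.

## 6 Conclusions

A small-loss guarantee for non-negative losses can be carried to partial feedback efficiently with exponent $2/3$, and no better. The same guarantee for signed losses can be carried over with the optimal exponent $1/2$, and square-root bandit regret in turn implies it. Several questions remain.

- **Running time.** Our reduction makes few calls to the black box, but it computes $O(d^2T^2)$ forecasts per round. A practical version would need a faster forecasting step.
- **The remaining factors.** Using one copy per scale costs a factor $\sqrt{\log T}$, and the converse loses a factor $d^2$. We do not know whether either loss is necessary.
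- **Other feedback.** We assume that individual elements are observed, including those that are played. Graphs without self-loops, and linear bandits in which only the total loss is seen, are not covered.

## A Supplementary material for Section 3

### A.1 Concentration (Lemma 3.4)

By scaling, assume $m=1$. By convexity, for every real $a$ the conditional mean of $e^{aX_t}$ is at most $\exp((e^a-1)\bar X_t)$.

Since $\beta\lambda\le\beta/(1+\beta)$, we have $e^{\beta\lambda}-1\le\beta$ and $1-e^{-\beta}\ge\beta\lambda$. Taking $a=\beta\lambda$ and $a=-\beta$ shows that

$$\exp\Big(\beta\sum_{t\le\tau}(\lambda X_t-\bar X_t)\Big)\qquad\text{and}\qquad\exp\Big(\beta\sum_{t\le\tau}(\lambda\bar X_t-X_t)\Big)$$

are non-negative supermartingales starting at $1$. By Ville's inequality, each ever exceeds $1/\delta'$ with probability at most $\delta'$. ∎

### A.2 Tuning the parameter (Theorem 3.7)

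If $\chi>T$ the bound is trivial, so assume $\chi\le T$. Let

$$\bar J=\lceil\log_2(4T)\rceil,\qquad\Psi=600\bar J\big(A+m\ln(3\bar J^2/\delta)\big).$$

Phase $r=0,1,\dots$ runs a fresh instance of Algorithm 1 with $\eta_r=2^{-r}/\chi$. It ends once the learner's loss within the phase exceeds $4^r\chi\Psi$.

Let $\widehat L\le mT$ be the learner's total loss. If phase $r\ge1$ is reached, then $4^{r-1}\chi\Psi\le\widehat L$. This implies $2^r\chi\le T$. So every $\eta_r$ that is used is admissible, and there are at most $\bar J$ phases. Apply Theorem 3.3 to each phase with failure probability $\delta/\bar J$.

Fix $f$. If the regret to $f$ in phase $r$ is positive, then the loss of $f$ in that phase is at most the learner's, which is at most $2\cdot4^r\chi\Psi$. The regret in the phase is therefore at most $5\cdot2^r\chi\Psi$. Summing over the phases,

$$\widehat L-L^\star\le10\chi\Psi+20\sqrt{\chi\Psi\widehat L}.$$

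Solving for $\widehat L$ gives $\mathrm{Reg}=O(\sqrt{\chi\Psi L^\star}+\chi\Psi)$. Since $\Psi=O(B\log T)$, the first claim follows. The statement for graphs follows from Lemma 3.6. ∎
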